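# Convex Bandits in Unknown Coordinates: Square-Root Regret with Polynomial Dependence on the Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bandit Convex Optimisation (BCO) promises to optimise a system from its observed cost alone, but it needs coordinates in which that cost is convex. In applications these coordinates come from a model, and they may depend on unknown parameters. We show that they need not be known. Suppose that adversarial losses become convex after each of $d$ variables is put on its own unknown analytic scale, subject to a one-sided growth condition. We prove that regret $\tilde O(d^5\sqrt T)$ is achievable on every time interval, from one noisy loss value per round. The scales may be exponentially ill-conditioned: for an unknown choice of linear, power and shifted logarithmic scales, the bound is polylogarithmic in the dynamic range. For analytic changes of variables that mix coordinates, the regret is polynomial in $d$ and logarithmic in the number of candidate maps. The proofs rest on a variance inequality for mixtures of functions that are convex in different coordinates. The results are information-theoretic, and the algorithm is not computationally efficient.

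## I. Introduction

Bandit Convex Optimisation is a game in which a player repeatedly selects a point, pays the value of a convex loss there, and learns nothing else about that loss. Convexity is what makes the game tractable. It allows regret of order $\sqrt T$, up to logarithms, with a factor polynomial in the dimension.

Convexity, however, depends on the coordinates. Many wireless-network problems become convex only after a substitution derived from a model. Cano and Neu [1] proposed BCO as a way to tune a network without inferring its state, and applied it to LTE/WiFi coexistence. Their algorithm works in the variable $\log(\bar T_{\rm off}-c_1)$, where $c_1$ is the airtime lost to collisions. As they point out, $c_1$ must therefore be supplied in addition to the cost.

This raises a general question: can the guarantees of BCO be kept when the player knows only that suitable coordinates exist? Even if each of $d$ variables is known to need either a linear or a logarithmic scale, there are $2^d$ possibilities. Running one learner for each loses the polynomial dependence on $d$. Methods that treat the substitution as a bounded distortion pay polynomially for the dynamic range.

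In this article we answer the question positively for broad families of analytic substitutions. Our regret bounds are of order $\sqrt T$ up to logarithms, polynomial in $d$, and logarithmic in the covering number of the family. For coordinatewise substitutions the family can be infinite-dimensional and exponentially ill-conditioned. Two lower bounds show that neither our growth condition on the scales nor some persistence of the coordinates over time can be dropped.

Section II presents the algorithm and its guarantees. Section III applies them to parameter tuning, Section IV gives the lower bounds, and Section V concludes. The proofs of the upper bounds are in the appendices.

## II. Bandit Convex Optimisation in Unknown Coordinates

Let $\mathcal K\subseteq[0,1]^d$ be compact and let $T\ge2$. The environment fixes continuous losses $f_1,\dots,f_T:\mathcal K\to[0,1]$ in advance. In each round $t$:

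- The player selects $x_t\in\mathcal K$ and incurs $f_t(x_t)$.
- The player receives a bit $y_t$, which equals $1$ with probability $f_t(x_t)$ given the past and $x_t$.

A player who sees $f_t(x_t)$, or an unbiased estimate of it in $[0,1]$, can generate this bit. Our upper bounds therefore cover both kinds of feedback. The regret on an interval is

$$R_{[s,r]}=\sum_{t=s}^r f_t(x_t)-\min_{x\in\mathcal K}\sum_{t=s}^r f_t(x),\qquad R_T=R_{[1,T]}.$$

A *chart* is a homeomorphism $\phi$ from $\mathcal K$ onto a convex body in $\mathbb R^d$. A function $f$ is *$\phi$-convex* if $f\circ\phi^{-1}$ is convex, and a set $A$ is $\phi$-convex if $\phi(A)$ is convex. The *$\phi$-chord* from $x$ to $x'$ is the curve

$$x(\tau)=\phi^{-1}\big((1-\tau)\phi(x)+\tau\phi(x')\big),\qquad \tau\in[0,1].$$

Fix $G\ge1$, and let $\mathcal F_\phi$ be the set of $\phi$-convex functions $\mathcal K\to[0,1]$ that are $G$-Lipschitz in $\|\cdot\|_\infty$. They need not be differentiable. The player knows a family $\Phi$ of charts, but not which member makes the losses convex.

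We write $|S|$ for the volume of a subset of $\mathbb R^d$, or for the size of a finite set. The letters $c$ and $C$ denote positive absolute constants.

For a known chart, Flaxman et al. [2] obtained regret of order $T^{3/4}$. The rate $\sqrt T$ was reached by Bubeck et al. [3] on the line, and with polynomial dependence on $d$ by Bubeck and Eldan [4]. Lattimore [5] and Bakhtiari et al. [6] reduced that dependence to $d^{5/2}$ and $d^{3/2}$.

For an unknown chart, Ghai et al. [7] analysed gradient descent with gradient feedback. The closest result to ours is due to Barakat et al. [8], who prove regret $O(T^{3/4})$ with bandit feedback. They require a Hessian-compatibility condition on the chart and bounds on its distortion. Their algorithm is efficient and needs only a few bounded derivatives. Ours needs analyticity, but has the optimal exponent of $T$ and no compatibility condition.

General methods for combining bandit algorithms [9] pay polynomially in the number of algorithms. Libraries of input transformations have also been studied for Gaussian-process optimisation [10].

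### A. Exploration by Optimisation over Charts

We first take $\Phi$ to be finite. The following assumption collects the properties that the proof uses. We verify it for concrete families below.

**Assumption 1.** There are $\rho\in(0,1]$, $\kappa\ge1$ and a continuous $\psi:\mathcal K\to[0,1]$ with the following property. Every $\hat x\in\mathcal K$ lies in a compact *window* $Q\subseteq\mathcal K$, on which there is a continuous $\psi_Q:Q\to[0,1]$ with $\psi_Q\ge\psi$ and $\psi_Q(\hat x)=\psi(\hat x)$, such that for all $\phi,\chi\in\Phi$:

- **(a)** The set $\phi(Q)$ is a convex body. For some $J>0$, every Borel $S\subseteq Q$ satisfies $J|S|\le|\phi(S)|\le2J|S|$.
- **(b)** For every $\phi$-chord in $Q$, the curve $\chi(x(\tau))$ is smooth. Its $j$-th derivative lies in $j!\,\kappa^j(\chi(Q)-\chi(Q))$ for all $j\ge1$.
- **(c)** The function $\psi_Q$ is $\phi$-convex. Every $\phi$-chord from $\hat x$ to a point of $\mathcal K$ has a point $x(\tau)\in Q$ with
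$$\psi_Q(x(\tau))\le\psi(\hat x)+\tau-\rho.$$

Conditions (a) and (b) compare the charts locally. When $\psi=\psi_Q=0$, condition (c) says that the window contains the first $\rho$-fraction of every chord from $\hat x$. A nonzero $\psi$ acts like the barrier of an interior-point method: a chord may leave the window much sooner, provided that it lowers the barrier.

We measure how far a loss is from $\mathcal F_\phi$ by

$$\alpha_\phi(f)=\min_{f'\in\mathcal F_\phi}\ \sup_{x\in\mathcal K}|f(x)-f'(x)|.$$

Let $\mathcal X\subseteq\mathcal K$ be a $1/(GT^2)$-net in $\|\cdot\|_\infty$ with at most $(2GT^2)^d$ points. Put $\mathcal Z=\Phi\times\mathcal X$ and $N=|\mathcal Z|$. For a sufficiently large $C$, set

$$\Gamma=C\kappa\rho^{-2}d^5\log^4(2dT/\rho).$$

The algorithm keeps a weight for every pair of a chart and a comparator.

> **Algorithm 1.**
>
> **Input:** $\eta\in[1/T,1]$.
>
> **Initialisation:** $q_1(z)=1/N$ for all $z\in\mathcal Z$.
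>
> **For $t=1,\dots,T$:**
>
> 1. Find a distribution $p$ on $\mathcal X$ and multipliers $m_z(x,y)\in[T^{-2},TN]$ with $\sum_zq_t(z)m_z(x,y)\le1$ for all $x,y$, such that for every $z=(\phi,x^*)\in\mathcal Z$ and every $f:\mathcal K\to[0,1]$,
> $$\mathbb E_{x\sim p,\ y\sim{\rm Ber}(f(x))}\Big[f(x)-f(x^*)-\frac{\log m_z(x,y)}{\eta}\Big]\le\eta(\Gamma+5)+\frac{3\alpha_\phi(f)^2}{\eta}.\tag{1}$$
> 2. Play $x_t\sim p$ and receive $y_t$.
> 3. Set $q_{t+1}(z)=(1-1/T)\,q_t(z)\,m_z(x_t,y_t)+1/(TN)$.

This template is known. It is exploration by optimisation [12–14], which grew out of the information ratio of Russo and Van Roy [11]. Liu et al. [15] use it to learn a fixed parameter jointly with a comparator, and Step 3 is the fixed-share update [16]. What is new is that Step 1 is feasible with a value of $\Gamma$ that is polynomial in $d$ and independent of $|\Phi|$.

### B. Analysis

Define the total deviation from convexity on an interval by

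$$L_{[s,r]}=\min_{\phi\in\Phi}\sum_{t=s}^r\alpha_\phi(f_t)^2.$$

It vanishes when the losses on $[s,r]$ lie in a single class $\mathcal F_\phi$, whatever the losses outside that interval.

**Theorem 1.** *Under Assumption 1, Step 1 of Algorithm 1 is always feasible. For every interval $[s,r]$, with $\Delta=r-s+1$,*

$$\mathbb E\big[R_{[s,r]}\big]\le\frac{\log|\Phi|+d\log(2GT^2)+\log T+2+4L_{[s,r]}}{\eta}+2\eta\Gamma\Delta.$$

The proof is in Appendix A. Its main ingredient is the following inequality.

**Proposition 1.** *Suppose that Assumption 1 holds. Let $z$ be a random index with finite range, let $\phi_z\in\Phi$, and let $f_z\in\mathcal F_{\phi_z}$. Put*

$$\bar f=\mathbb Ef_z,\qquad V(x)={\rm Var}\,f_z(x),\qquad h(x)=\bar f(x)-\mathbb E\min f_z,\qquad h_*=\min h.$$

*If $h_*\ge1/T$, then some $x\in\mathcal K$ satisfies $V(x)\ge h_*h(x)/\Gamma$.*

Thus, when no action has small Bayesian regret, some action is informative relative to its cost. The arguments for a known chart [4, 5] use the convexity of $\bar f$. Here $\bar f$ need not be convex in any chart. Instead we compare two independent draws, and show that they disagree on a substantial part of the region that both would explore.

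#### 1) Unknown scales

Let $\mathcal K=[0,1]^d$ and $b\ge1$. A *$b$-scale* is a smooth bijection $\varphi$ of $[0,1]$ with $\varphi'>0$ that satisfies, pointwise,

$$|\varphi^{(j+1)}|\le j!\,b^j\varphi'\quad\text{for all }j\ge1,\tag{S1}$$

$$\varphi\le b\,\varphi'.\tag{S2}$$

Condition (S2) holds if $\varphi$ is convex, and also if $\varphi'\ge1/b$. One example is $(e^{bx}-1)/(e^b-1)$, whose derivative varies by the factor $e^b$. From now on write $\lambda=\log(2bdGT)$.

**Corollary 1.** *There is an algorithm, depending only on $b,d,G,T$, with the following guarantee. Suppose that $f_s,\dots,f_r\in\mathcal F_\phi$, where $\phi$ applies an arbitrary unknown $b$-scale to each coordinate. Then*

$$\mathbb E\big[R_{[s,r]}\big]\le C\,b^{5/2}d^5\lambda^3\sqrt T.$$

*If the scales are also known to satisfy $\varphi'\ge1/b$, then $d^5$ can be replaced by $d^4$.*

The dependence on $T$ is optimal up to logarithms, since linear losses in the identity chart already force regret $\Omega(\sqrt T)$.

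#### 2) Charts that mix coordinates

Now let $\mathcal K$ be a convex body of Euclidean diameter at most $1$ that contains a ball of radius $1/b$. Call a chart *$b$-analytic* if, in Euclidean operator norms,

$$\|D^j\phi\|\le j!\,b^j\quad\text{and}\quad\|D^j\phi^{-1}\|\le j!\,b^j\qquad\text{for all }j\ge1.$$

**Corollary 2.** *Let $\Phi$ be any family of $b$-analytic charts. Suppose it has a subset of size $\mathcal N$ that approximates every member uniformly to Euclidean distance $1/(bGT)$. There is an algorithm such that, whenever $f_s,\dots,f_r\in\mathcal F_\phi$ for some $\phi\in\Phi$,*

$$\mathbb E\big[R_{[s,r]}\big]\le C\,b^{11}d^{7/2}\lambda^2\sqrt{T(\log\mathcal N+d\lambda)}.$$

Both corollaries are proved in Appendix B. Corollary 2 keeps the regret polynomial in $d$ for $\exp({\rm poly}(d))$ candidate charts, or for all $b$-analytic polynomial charts of a fixed degree.

One may also take *all* $b$-analytic charts. For fixed $b,d,G$, rounding Taylor coefficients up to degree $O(\log T)$ on a fixed grid gives $\log\mathcal N=O(\log^{d+1}T)$. The regret is then $O(\sqrt T\log^{(d+5)/2}T)$.

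#### 3) Infrequently changing charts

**Corollary 3.** *Suppose that $[1,T]$ splits into $S$ unknown intervals, each satisfying the hypothesis of Corollary 1 with its own chart. Given $S$, the player can keep the sum of the expected regrets on these intervals below $Cb^{5/2}d^5\lambda^3\sqrt{ST}$.*

To see this, multiply the learning rate used for Corollary 1 by $\sqrt S$ and sum Theorem 1 over the intervals.

## III. Tuning Parameters on Unknown Scales

### A. Linear, Power and Logarithmic Scales

Consider $d$ positive parameters, such as powers or timer lengths, each ranging over $[1,R]$ with $R\ge e$. Suppose the costs are jointly convex once each parameter $v$ is replaced by an unknown member of

$$\{v^a:0<a\le1\}\ \cup\ \{\log(v+v_0):v_0\ge0\}.$$

Substitute $v=R^x$ with $x\in[0,1]$, and normalise the range of each map to $[0,1]$. All the resulting maps are convex in $x$, so (S2) holds.

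For a power, $\varphi^{(j+1)}=(a\log R)^j\varphi'$. For a shifted logarithm,

$$\frac{\varphi'(x+\zeta)}{\varphi'(x)}=\frac1{1+w(R^{-\zeta}-1)},\qquad w=\frac{v_0}{R^x+v_0}\in[0,1].$$

This ratio has modulus at most $2$ for complex $|\zeta|\le1/(3\log R)$. Cauchy's estimate gives (S1) with $b=6\log R$.

For costs in $[0,1]$ that are $G$-Lipschitz in $x$, Corollary 1 therefore gives regret

$$\tilde O\big(d^5\sqrt T\,\log^{5/2}R\big).$$

No choice of working coordinates makes this a well-conditioned problem. In any coordinate, either the linear or the logarithmic scale has a derivative that varies by a factor of at least $\sqrt R$.

### B. LTE/WiFi Coexistence

In the setting of [1], suppose that $c_1\in[0,\bar c]$ is unknown and that $\bar T_{\rm off}\in[\bar c+\tau_0,\bar c+R\tau_0]$. Put $v=(\bar T_{\rm off}-\bar c)/\tau_0$. Up to an additive constant, the convexifying variable is $\log(v+v_0)$ with $v_0=(\bar c-c_1)/\tau_0$.

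After the costs are normalised, Corollary 1 applies without an estimate of $c_1$, and Corollary 3 allows $c_1$ to change occasionally. This particular cost can also be convexified by hand, using the duty cycle. The corollaries need no formula for the cost and apply to many parameters at once.

## IV. Limits on Performance

Both lower bounds concern the binary feedback of Section II. They use the standard argument of Auer et al. [19].

**Lemma 1.** *Let $M\ge8$, and let $e_1,\dots,e_M:\mathcal K\to[0,1]$ be continuous, with $\max e_i=1$ and $\sum_ie_i^2\le2$. Let $0<\epsilon\le\frac18\min\{1,\sqrt{M/T}\}$. Every algorithm has $\mathbb E[R_T]\ge\epsilon T/4$ against one of the constant sequences $f_t=\frac12-\epsilon e_i$.*

*Proof.* Let $P_i$ be the law of the game under the $i$-th sequence, and $P_0$ its law under $f_t=\frac12$. Put $Y_i=\frac1T\sum_te_i(x_t)\in[0,1]$. By Cauchy–Schwarz, the average of $\mathbb E_0Y_i$ over $i$ is at most $\sqrt{2/M}\le\frac12$.

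The chain rule gives ${\rm KL}(P_0\|P_i)\le4\epsilon^2\,\mathbb E_0\sum_te_i(x_t)^2$. By Pinsker's inequality, the average total variation distance from $P_0$ is at most $2\epsilon\sqrt{T/M}\le\frac14$. Hence $\mathbb E_iY_i\le\frac34$ for some $i$, and the regret for that sequence is $\epsilon T(1-\mathbb E_iY_i)$. ∎

**Proposition 2.**

1. *If (S2) is dropped, then for $b=G=d\ge3$ and $T\ge2^d$ the minimax regret is at least $\sqrt{2^dT}/32$. This holds with only two possible scales per coordinate.*
2. *If the chart may change in every round, then for fixed $d$ the minimax regret is $\Omega(T^{(d+2)/(d+4)})$. This holds with only two known charts, both made of $2$-scales.*

*Proof.* For part 1, let $\varphi_+(x)=(e^{dx}-1)/(e^d-1)$ and $\varphi_-(x)=1-\varphi_+(1-x)$. Both satisfy (S1). For $\sigma\in\{+,-\}^d$, let $e_\sigma(x)$ be the minimum over coordinates $i$ of $\varphi_+(x^{(i)})$ when $\sigma_i=+$, and of $\varphi_+(1-x^{(i)})$ when $\sigma_i=-$.

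In the chart $(\varphi_{\sigma_i})_i$, the function $e_\sigma$ is a minimum of affine functions. So $\frac12-\epsilon e_\sigma$ is convex in that chart, and it is $d$-Lipschitz. At any point, all but at most one of the $e_\sigma$ are bounded by $\varphi_+(1/2)\le e^{-d/2}$. Hence $\sum_\sigma e_\sigma^2\le2$. Apply Lemma 1 with $M=2^d$ and $\epsilon=\frac18\sqrt{M/T}$.

For part 2, let $\varphi(x)=(x+x^2)/2$ and $P(x)=\frac1{4d}\sum_i\varphi(x^{(i)})$. Split the cube into $M=k^d$ equal subcubes, where $k=\lceil T^{1/(d+4)}\rceil$. Let $e_i$ be a fixed smooth bump of height $1$, rescaled to the $i$-th subcube.

Take $\epsilon=c_dk^{-2}$ with $c_d>0$ small enough. Then $\frac12+P-2\epsilon e_i$ is convex, while $\frac12-P$ is affine in the chart $(\varphi,\dots,\varphi)$. Choose between these two losses by a fair coin in every round. The feedback and the expected losses are then those of $\frac12-\epsilon e_i$, and Lemma 1 applies for large $T$. ∎

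Part 1 also shows that logarithmic dependence on $|\Phi|$ is not automatic, since the regret there is $\Omega(\sqrt{|\Phi|T})$.

## V. Final Remarks

The main statistical guarantee of BCO, square-root regret with polynomial dependence on the dimension, survives when the convexifying coordinates are unknown. It holds on every interval and tolerates occasional changes of coordinates.

Three questions remain open here. Step 1 of the algorithm is a convex feasibility problem of exponential size, and we have no polynomial-time implementation. Our proof uses analyticity to obtain polylogarithmic factors, and we do not know the weakest smoothness that suffices. Finally, we make no claim that the exponents of $d$ and $b$ are optimal.

## References

[1] C. Cano and G. Neu. Wireless optimisation via convex bandits: Unlicensed LTE/WiFi coexistence. arXiv:1802.04327, 2018.

[2] A. Flaxman, A. Kalai and H. B. McMahan. Online convex optimization in the bandit setting: Gradient descent without a gradient. *SODA*, 2005.

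[3] S. Bubeck, O. Dekel, T. Koren and Y. Peres. Bandit convex optimization: $\sqrt T$ regret in one dimension. *COLT*, 2015.

[4] S. Bubeck and R. Eldan. Multi-scale exploration of convex functions and bandit convex optimization. *COLT*, 2016.

[5] T. Lattimore. Improved regret for zeroth-order adversarial bandit convex optimisation. arXiv:2006.00475, 2020.

[6] A. Bakhtiari, K. Jamieson, T. Lattimore and L. Ratliff. Adversarial bandit convex optimization with $d^{3/2}\sqrt n$ regret. arXiv:2611.33531, 2026.

[7] U. Ghai, Z. Lu and E. Hazan. Non-convex online learning via algorithmic equivalence. *NeurIPS*, 2022.

[8] A. Barakat, A. Kontogiannis, V. Pollatos, I. Panageas and A. Varvitsiotis. Online learning on hidden-convex losses via algorithmic equivalence: Optimal regret, geometric barrier, and bandit feedback. arXiv:2605.26373, 2026.

[9] A. Agarwal, H. Luo, B. Neyshabur and R. Schapire. Corralling a band of bandit algorithms. *COLT*, 2017.

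[10] E. Ketabati Augustinsson and R. A. Bridges. No-regret Bayesian optimization with finite-library input-warped kernels. arXiv:2609.02993, 2026.

[11] D. Russo and B. Van Roy. Learning to optimize via information-directed sampling. *NeurIPS*, 2014.

[12] T. Lattimore and A. György. Mirror descent and the information ratio. *COLT*, 2021.

[13] D. Foster, A. Rakhlin, A. Sekhari and K. Sridharan. On the complexity of adversarial decision making. *NeurIPS*, 2022.

[14] Y. Xu and A. Zeevi. Bayesian design principles for frequentist sequential learning. *ICML*, 2023.

[15] H. Liu, C.-Y. Wei and J. Zimmert. Decision making in hybrid environments: A model aggregation approach. arXiv:2502.05974, 2025.

[16] M. Herbster and M. Warmuth. Tracking the best expert. *Machine Learning*, 32, 1998.

[17] F. Nazarov, M. Sodin and A. Volberg. The geometric Kannan–Lovász–Simonovits lemma, dimension-free estimates for volumes of sublevel sets of polynomials, and distribution of zeroes of random analytic functions. arXiv:math/0108212, 2001.

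[18] P. Borwein and T. Erdélyi. *Polynomials and Polynomial Inequalities*. Springer, 1995.

[19] P. Auer, N. Cesa-Bianchi, Y. Freund and R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, 32, 2002.

## Appendix A. The Proof of Theorem 1

We use two known inequalities. The idea of combining them is from Nazarov, Sodin and Volberg [17].

**Remez inequality** [18, Section 5.1]. Let $P$ be a real polynomial of degree at most $k$. Let $E$ be a measurable subset of an interval $I$ that occupies at least a fraction $1-\sigma$ of its length. Then, with $\mathsf T_k$ the Chebyshev polynomial,

$$\max_I|P|\le\mathsf T_k\Big(\frac{1+\sigma}{1-\sigma}\Big)\sup_E|P|.$$

The factor equals $\cosh\big(k\log\frac{1+\sqrt\sigma}{1-\sqrt\sigma}\big)$. When $9k^2\sigma\le1$, it is at most $\cosh(3k\sqrt\sigma)\le1+9k^2\sigma$.

**Geometric Kannan–Lovász–Simonovits lemma** [17, Section 1]. Let $F$ be a convex body, let $E\subseteq F$ be closed, and let $a\in(0,1)$. Let $E_a$ consist of those $u\in E$ for which every segment in $F$ containing $u$ has at least a fraction $a$ of its length in $E$. Then

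$$|E_a|/|F|\le\big(|E|/|F|\big)^{1/(1-a)}.$$

### 1) Sets that are convex in different charts

Fix a window $Q$ and put $\delta=1/(2d(d+1))$. For a compact $\chi$-convex set $B\subseteq Q$ of positive volume, write $W=\chi(B)$ and define

$$B^+=\{x\in Q:\ \chi(x)\in W+\delta(W-W)\}.$$

A convex body with centroid at the origin satisfies $-W\subseteq dW$. Together with Assumption 1(a), this gives

$$|B^+|\le2\big(1+\delta(d+1)\big)^d|B|\le4|B|.\tag{2}$$

Call $B$ *$\varepsilon$-thick* if $W$ contains a translate of $\varepsilon\chi(Q)$.

**Lemma 2.** *Let $A,B\subseteq Q$ be compact. Suppose that $A$ is $\phi$-convex, and that $B$ is $\chi$-convex and $\varepsilon$-thick, where $\phi,\chi\in\Phi$. Put*

$$k=\lceil\log_2(4/(\varepsilon\delta))\rceil,\qquad\theta=\delta/(72\kappa k^2).$$

*Then every Borel $S\subseteq B$ satisfies*

$$|(A\cap B^+)\setminus S|\ge\theta\min\{|A\cap B|,\ |A\setminus S|\}.$$

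*Proof.* We first prove a claim about chords: if a $\phi$-chord in $Q$ lies outside $B$ for a set of parameters of measure at most $4\theta$, then the whole chord lies in $B^+$.

Fix $\tau_0\in[0,1]$ and an affine function $\xi$ with $\xi(W)=[-1,1]$. Put $u(\tau)=\xi(\chi(x(\tau)))$. By thickness, the linear part of $\xi$ is bounded in absolute value by $2/\varepsilon$ on $\chi(Q)-\chi(Q)$. Assumption 1(b) then gives $|u^{(k)}|\le2k!\,\kappa^k/\varepsilon$.

Choose an interval $I\subseteq[0,1]$ of length $1/(2\kappa)$ that contains $\tau_0$. Let $P$ be the Taylor polynomial of $u$ at $\tau_0$ of degree $k-1$. On $I$,

$$|u-P|\le2^{1-k}/\varepsilon\le\delta/2.$$

Since $|u|\le1$ wherever the chord is in $B$, we have $|P|\le1+\delta/2$ outside a fraction $8\kappa\theta=\delta/(9k^2)$ of $I$. The Remez inequality yields

$$u(\tau_0)=P(\tau_0)\le(1+\delta)(1+\delta/2)\le1+2\delta.$$

The right side is the maximum of $\xi$ on the convex body $W+\delta(W-W)$. As $\xi$ ranges over all directions, it follows that $\chi(x(\tau_0))$ belongs to this body. The claim is proved.

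We may assume $|A|>0$. Let $F=\phi(A)$, let $E$ be the closure of $F\setminus\phi(B)$, and put $\mu=|E|/|F|$. Taking the closure adds only points of $\phi(\chi^{-1}(\partial W))$, which is a null set by (a).

By the claim, $F\setminus\phi(B^+)\subseteq E_{4\theta}$. The geometric lemma therefore gives

$$\frac{|F\cap\phi(B^+\setminus B)|}{|F|}\ge\mu-\mu^{1+4\theta}\ge4\theta\mu(1-\mu)\ge2\theta\min\{\mu,1-\mu\}.$$

Returning to $Q$ through (a) loses a factor of at most $2$, so

$$|(A\cap B^+)\setminus B|\ge\theta\min\{|A\cap B|,\ |A\setminus B|\}.$$

Adding $|(A\cap B)\setminus S|$ to both sides and using $\theta\le1$ completes the proof. ∎

### 2) Variance within a window

**Lemma 3.** *Let $H\in(0,1]$ and let $z$ be a random index with finite range. Let $g_z:Q\to(-\infty,3]$ be continuous and $\phi_z$-convex, with $\phi_z\in\Phi$ and $\max g_z-\min g_z\le2$. Suppose that $\bar g=\mathbb Eg_z\ge H$ on $Q$, and that $\mathbb P(\min g_z\le0)\ge\beta$. Then*

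$$\Lambda:=\max_{x\in Q}\frac{{\rm Var}\,g_z(x)}{\bar g(x)}\ge\frac{c\,\beta H}{\kappa d^5\log^3(2d/H)}.$$

*Proof.* We may assume $\Lambda\le H/16$. Define levels

$$\ell_j=\frac H4\Big(1+\frac1{2d}\Big)^j,\qquad j\ge0.$$

Let $n$ be the first index with $\ell_n\ge3$, so that $n\le Cd\log(2d/H)$. Put $A_j(z)=\{x\in Q:g_z(x)\le\ell_j\}$, and form its enlargement in the chart $\phi_z$. Define

$$\pi_z=\frac1{n+3}\sum_{j=0}^{n+2}\frac{\mathbf 1_{A_j(z)^+}}{|A_j(z)^+|},$$

omitting the terms with $|A_j(z)|=0$. Then $\int\pi_z\le1$.

Let $z'$ be an independent copy of $z$, and set

$$D(z,z')=\int_Q\frac{(g_z-\bar g)^2+(g_{z'}-\bar g)^2}{\bar g}\,\min\{\pi_z,\pi_{z'}\}.$$

Bound the minimum by $\pi_{z'}$ in the first summand and by $\pi_z$ in the second. Independence gives

$$\mathbb ED(z,z')\le2\Lambda.\tag{3}$$

It remains to bound $D$ from below. Fix $z$ with $\min g_z\le0$, and write $A_j=A_j(z)$, $B_j=A_j(z')$ and $a_j=|A_j|>0$. Shrinking $\phi_z(A_{j+1})$ towards the image of a minimiser by the factor $\ell_j/\ell_{j+1}$ places it inside $\phi_z(A_j)$. By (a),

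$$a_{j+1}\le2\big(1+\tfrac1{2d}\big)^da_j\le4a_j.\tag{4}$$

Call an index $j$ *matched* if both

$$|A_j\setminus B_{j+1}|\le a_j/8\qquad\text{and}\qquad|B_{j+1}\setminus A_{j+2}|\le a_j/8.\tag{5}$$

Every $j\ge n$ is matched, because all the sets involved equal $Q$.

*Index $0$ is usually unmatched.* Since $\ell_1\le H/2\le\bar g/2$, Chebyshev's inequality gives, for every $x\in Q$,

$$\mathbb P(x\in B_1)\le4\Lambda/\bar g(x)\le1/4.$$

Thus $\mathbb E|A_0\cap B_1|\le a_0/4$. A match at $0$ requires $|A_0\cap B_1|\ge7a_0/8$. By Markov's inequality, index $0$ is unmatched with probability at least $5/7$ over $z'$.

Fix such a $z'$, and let $j\le n-1$ be the largest unmatched index.

*The two densities overlap.* Since $j+2$ is matched, $|B_{j+3}|\le a_{j+4}+a_{j+2}/8$. Since $j+1$ is matched, (4) gives

$$|A_j\cap B_{j+2}|\ge a_j-a_{j+1}/8\ge a_j/2.\tag{6}$$

By (2) and (4), both $A_{j+3}^+$ and $B_{j+3}^+$ have positive volume at most $Ca_j$. Hence

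$$\min\{\pi_z,\pi_{z'}\}\ge\frac{c}{na_j}\quad\text{on }A_{j+3}^+\cap B_{j+3}^+.\tag{7}$$

By (6), both functions have minimum at most $\ell_{j+2}\le\ell_{j+3}-H/(8d)$. Their oscillations are at most $2$, so convexity shows that $A_{j+3}$ and $B_{j+3}$ are $H/(16d)$-thick. Lemma 2 applies to either set, with

$$\theta\ge\frac{c}{\kappa d^2\log^2(2d/H)}.$$

*The two functions disagree on the overlap.* There are two cases.

- Suppose the first inequality in (5) fails. Apply Lemma 2 with $(A,B,S)=(A_j,B_{j+3},B_{j+1})$, and use (6). The set $E=(A_j\cap B_{j+3}^+)\setminus B_{j+1}$ has volume at least $\theta a_j/8$.
- Otherwise the first inequality holds and the second fails. Then $|B_{j+1}\cap A_{j+3}|\ge7a_j/8$. Apply Lemma 2 with $(A,B,S)=(B_{j+1},A_{j+3},A_{j+2})$. The set $E=(B_{j+1}\cap A_{j+3}^+)\setminus A_{j+2}$ has volume at least $\theta a_j/8$.

In both cases $E\subseteq A_{j+3}^+\cap B_{j+3}^+$. Moreover, for some $i\in\{j,j+1\}$, one function is at most $\ell_i$ on $E$ and the other exceeds $\ell_{i+1}$.

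At a point of $E$ where $\bar g\le2\ell_i$, we get

$$\frac{(g_z-\bar g)^2+(g_{z'}-\bar g)^2}{\bar g}\ge\frac{(\ell_{i+1}-\ell_i)^2}{4\ell_i}=\frac{\ell_i}{16d^2}.$$

Where $\bar g>2\ell_i$, the smaller function alone contributes at least $\bar g/4\ge\ell_i/2$. So the quotient is at least $H/(64d^2)$ throughout $E$.

With (7), this gives $D(z,z')\ge c\theta H/(nd^2)$ on an event of probability at least $5\beta/7$. Combining this with (3) proves the lemma. ∎

### 3) The proof of Proposition 1

The random variable $Y=\min\bar f-\min f_z$ is at most $1$ and has mean $h_*$. Therefore

$$\frac{h_*}2\le\int_{h_*/2}^1\mathbb P(Y\ge\gamma)\,d\gamma.$$

Since $h_*\ge1/T$, there is $\gamma\in[h_*/2,1]$ for which $\beta=\mathbb P(Y\ge\gamma)$ satisfies

$$\beta\gamma\ge\frac{h_*}{2\log(2T)}.\tag{8}$$

Let $\hat x$ minimise $\bar f+\gamma\psi$ over $\mathcal K$, and let $Q$ be its window. Put $H=\rho\gamma/2$, and define on $Q$

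$$g_z=f_z+\gamma\psi_Q-\bar f(\hat x)-\gamma\psi(\hat x)+H.$$

These functions are $\phi_z$-convex, are at most $3$, and have oscillation at most $2$. Their variance is $V$. Since $\psi_Q\ge\psi$, their mean satisfies $\bar g\ge H$, with equality at $\hat x$.

Also $\bar f(\hat x)+\gamma\psi(\hat x)\le\min\bar f+\gamma$. Hence, on $Q$,

$$h=\bar f-\min\bar f+h_*\le\bar g-H+3\gamma\le6\bar g/\rho.\tag{9}$$

We claim that some $x\in Q$ satisfies

$$V(x)\ge\frac{c\,\beta H\,\bar g(x)}{\kappa d^5\log^3(2d/H)}.\tag{10}$$

If $f_z(\hat x)>\bar f(\hat x)+H$ with probability at least $\beta/2$, then $V(\hat x)\ge\beta H^2/2$, and we take $x=\hat x$.

Otherwise, with probability at least $\beta/2$, we have both

$$f_z(\hat x)\le\bar f(\hat x)+H\qquad\text{and}\qquad\min f_z\le\bar f(\hat x)-\gamma.$$

For such $z$, apply Assumption 1(c) to the $\phi_z$-chord from $\hat x$ to a minimiser of $f_z$. At the resulting point, convexity gives $f_z(x(\tau))\le\bar f(\hat x)+H-\tau\gamma$. Thus

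$$g_z(x(\tau))\le H-\tau\gamma+\gamma(\tau-\rho)+H=0.$$

Lemma 3 now gives (10).

Finally, $H\ge\rho/(4T)$. Substituting (8) and (9) into (10) yields $V(x)\ge h_*h(x)/\Gamma$. ∎

### 4) From variance to regret

This part follows the duality argument of [12–15].

*Feasibility.* By induction, $q_t(z)\ge1/(TN)$ and $\sum_zq_t(z)\le1$. Consider the pairs $(p,m)$ that satisfy the range and normalisation constraints in Step 1. Describe them by the variables $p(x)$ and $p(x)\log m_z(x,y)$.

In these variables the set is compact. It is also convex: mixing two pairs replaces their multipliers by a weighted geometric mean, which is at most the corresponding arithmetic mean. For each $(z,f)$, inequality (1) is affine in these variables. By the minimax theorem, it suffices to satisfy (1) on average under each finitely supported law $\nu$ of $(z,f)$.

Fix such a law. For $z=(\phi,x^*)$, let $f'$ be a nearest point to $f$ in the compact convex set $\mathcal F_\phi$. Put

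$$f_z=\mathbb E[f'\mid z]\in\mathcal F_\phi,\qquad\alpha^2=\mathbb E\,\alpha_\phi(f)^2,$$

and define $h$ and $V$ as in Proposition 1.

Some point of $\mathcal K$ satisfies $h-V/\eta\le\eta\Gamma$. Indeed, if $h_*\le\eta\Gamma$, take a minimiser of $h$. Otherwise $h_*\ge1/T$, and Proposition 1 gives a point with $V\ge\eta h$.

Moving to a nearest $x\in\mathcal X$ changes every $f_z$ by at most $T^{-2}$. Since $\sqrt V\le\frac12$, it changes both $h$ and $V$ by at most $T^{-2}$. Using $\eta\ge1/T$, we obtain

$$h(x)-V(x)/\eta\le\eta(\Gamma+2).\tag{11}$$

Let $p$ be the point mass at $x$, and draw $y\sim{\rm Ber}(f(x))$. Choose

$$m_z(x,y)=(1-T^{-2})\frac{\nu(z\mid y)}{q_t(z)}+T^{-2}.$$

At other actions, and at outcomes of probability zero, set the multipliers to $1$. These multipliers are admissible.

Writing $I$ for mutual information, we have

$$\mathbb E\log m_z(x,y)\ge I(z;y)+\sum_z\nu(z)\log\frac{\nu(z)}{q_t(z)}-2T^{-2}\ge I(z;y)-2T^{-2}.$$

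Pinsker's inequality gives

$$I(z;y)\ge2\,{\rm Var}\big(\mathbb E[f(x)\mid z]\big)\ge V(x)-2\alpha^2.$$

Moreover,

$$\mathbb E[f(x)-f(x^*)]\le h(x)+2\alpha\le h(x)+\eta+\alpha^2/\eta.$$

Together with (11), these bounds show that the average of the left side of (1) is at most $\eta(\Gamma+5)+3\alpha^2/\eta$. This proves feasibility.

*Summation.* For every $z$, the multiplier applied in round $t$ is at most $q_{t+1}(z)/((1-1/T)q_t(z))$. The logarithms of these multipliers over $[s,r]$ therefore sum to at most

$$\log\frac{q_{r+1}(z)}{q_s(z)}-\Delta\log(1-1/T)\le\log(TN)+2.$$

Choose $z=(\phi,x^*)$, where $\phi$ attains $L_{[s,r]}$ and $x^*$ is a grid point nearest to the best decision on $[s,r]$. Rounding the comparator costs at most

$$2\alpha_\phi(f_t)+T^{-2}\le\alpha_\phi(f_t)^2/\eta+2\eta$$

in round $t$. Summing (1) and taking expectations gives

$$\mathbb E\big[R_{[s,r]}\big]\le\frac{\log(TN)+2+4L_{[s,r]}}\eta+\eta(\Gamma+7)\Delta.$$

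Since $\Gamma\ge7$ and $N\le|\Phi|(2GT^2)^d$, the theorem follows. ∎

## Appendix B. The Proofs of Corollaries 1 and 2

In both proofs, Theorem 1 gives a bound $M/\eta+2\eta\Gamma T$ with $M\ge1$, and we take $\eta=\sqrt{M/(\Gamma T)}$. If this value lies outside $[1/T,1]$, then $\sqrt{M\Gamma T}\ge T$ and the claim is trivial.

### 1) The proof of Corollary 1

Put $w=1/(4bd)$ and $Q=\{x\in[0,1]^d:\|x-\hat x\|_\infty\le w\}$.

*Condition (a).* The image of $Q$ is a box. By (S1), each $\log\varphi'$ is $b$-Lipschitz. So the Jacobian varies on $Q$ by a factor of at most $e^{2bdw}<2$.

*Condition (b).* It suffices to treat one coordinate. Let $I$ be the corresponding side of $Q$, of length $l\le1/(2b)$. For scales $\varphi,\tilde\varphi$ and points $u,v\in\varphi(I)$, put

$$a(\tau)=\varphi^{-1}\big((1-\tau)u+\tau v\big).$$

Fix $\tau_0\in[0,1]$ and write $a_0=a(\tau_0)$.

By (S1), $\varphi$ extends analytically to the complex disc $|a-a_0|\le1/(3b)$, where $|\varphi'(a)/\varphi'(a_0)-1|\le\frac12$. The same holds for $\tilde\varphi$. Thus $\varphi$ is injective on this disc. Its inverse is analytic and $2/\varphi'(a_0)$-Lipschitz on the disc of radius $\varphi'(a_0)/(6b)$ about $\varphi(a_0)$.

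Since $|v-u|\le2l\varphi'(a_0)$, the function $a(\tau)$ is analytic for $|\tau-\tau_0|<1/6$, and there $|a(\tau)-a_0|\le2l/3$. Consequently

$$|\tilde\varphi(a(\tau))-\tilde\varphi(a_0)|\le l\tilde\varphi'(a_0)\le2|\tilde\varphi(I)|.$$

Cauchy's estimate gives (b) with $\kappa=12$.

*Condition (c).* Define

$$\psi(x)=w\sum_i\big(1-x^{(i)}\big),\qquad\psi_Q(x)=\psi(\hat x)+\frac wb\sum_i\Big(e^{-b(x^{(i)}-\hat x^{(i)})}-1\Big).$$

Then $0\le\psi\le\psi_Q\le1$ on $Q$, and the two functions agree at $\hat x$. The derivative of $e^{-ba}$ with respect to $\varphi(a)$ is $-b/(e^{ba}\varphi'(a))$, which is nondecreasing by (S1). So $\psi_Q$ is convex in every chart.

Consider a chord from $\hat x$. Each of its coordinates is monotone. Let $\tau$ be the largest parameter in $[0,w/(2b)]$ with $x(\tau)\in Q$.

Suppose a coordinate has decreased from $\hat a$ to $a$. By (S2),

$$e^{-1/4}\varphi'(\hat a)(\hat a-a)\le\varphi(\hat a)-\varphi(a)\le\tau\varphi(\hat a)\le\tau b\varphi'(\hat a).$$

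The decrease is therefore at most $e^{1/4}b\tau<w$, and it adds at most $2wb\tau$ to $\psi_Q$. All decreasing coordinates together add at most $\tau/2$. Increasing coordinates only lower $\psi_Q$.

If $\tau=w/(2b)$, then

$$\psi_Q(x(\tau))-\psi(\hat x)\le\tau/2\le\tau-w^2.$$

If $\tau<w/(2b)$, some coordinate has moved by exactly $w$, and it must have increased. That coordinate contributes at most $-w^2/2$. In both cases (c) holds with $\rho=w^2/2$. Hence

$$\Gamma\le Cb^4d^9\lambda^4.$$

If the scales also satisfy $\varphi'\ge1/b$, every coordinate of a chord has speed at most $b$. We may then take $\psi=\psi_Q=0$ and $\rho=w/b$, which gives $\Gamma\le Cb^4d^7\lambda^4$.

*A finite family.* Put $\xi=1/(4b^2GT)$, and divide $[0,1]$ into $\lceil2b\rceil$ equal cells. At each left endpoint $a$, record the numbers

$$\log\varphi'(a)\in[-b,b],\qquad\frac{\varphi^{(j+1)}(a)}{j!\,b^j\varphi'(a)}\in[-1,1]\quad\big(1\le j\le C\log(1/\xi)\big)$$

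to precision $c\xi$. The first range holds because $\varphi'=1$ somewhere.

On each cell, the $j$-th Taylor term of $\varphi'/\varphi'(a)$ is at most $2^{-j}$ in absolute value, and $\varphi'/\varphi'(a)\ge e^{-1/2}$. So two scales with the same record satisfy $\|\log\varphi'-\log\varphi_0'\|_\infty\le\xi$.

Keep one scale for each record that occurs, and let $\Phi_0$ consist of all $d$-tuples of these scales. Then $\log|\Phi_0|\le Cbd\lambda^2$.

For a scale $\varphi$ with representative $\varphi_0$, integration gives $|\log\varphi-\log\varphi_0|\le\xi$ on $(0,1]$. By (S2), $(\log\varphi)'\ge1/b$. Hence $\sigma=\varphi^{-1}\circ\varphi_0$ satisfies

$$|\sigma(a)-a|\le b\xi,\qquad\sigma'(a)=\frac{\varphi_0'(a)}{\varphi'(\sigma(a))}\le e^{\xi+b^2\xi}\le2.$$

Let $\phi_0\in\Phi_0$ represent the true chart $\phi$. For $f\in\mathcal F_\phi$, the function $f\circ\phi^{-1}\circ\phi_0$ is $\phi_0$-convex, $2G$-Lipschitz, valued in $[0,1]$, and within $1/T$ of $f$.

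Theorem 1 thus applies to $\Phi_0$, with Lipschitz constant $2G$ and $L_{[s,r]}\le1$. We may take $M=Cbd\lambda^2$, which gives both stated bounds. ∎

### 2) The proof of Corollary 2

Norms in this proof are Euclidean. Put $w=1/(6db^6)$, and let $Q$ be the intersection of $\mathcal K$ with the ball of radius $w$ about $\hat x$.

*Condition (a).* Take a $\phi$-chord with endpoints in $Q$, and let $v$ be the difference of their images. Then $\|v\|\le2bw$, and

$$\|x(\tau)-\hat x\|\le3b^2w,\qquad\|x'(\tau)\|\ge\|v\|/b,\qquad\|x''(\tau)\|\le2b^2\|v\|^2.$$

The second derivative of $\frac12\|x(\tau)-\hat x\|^2$ is therefore at least $(b^{-2}-6b^4w)\|v\|^2\ge0$. So the chord stays in $Q$, and $\phi(Q)$ is convex.

The gradient of $\log|\det D\phi|$ has norm at most $2db^3$. Hence the Jacobian varies on $Q$ by a factor of at most $e^{4db^3w}<2$.

*Condition (b).* The derivatives of $\chi$ and $\phi^{-1}$ are majorised by the power series $b\zeta/(1-b\zeta)$. Its composition with itself is $b^2\zeta/(1-(b+b^2)\zeta)$. The chain rule therefore gives $\|D^j(\chi\circ\phi^{-1})\|\le j!(2b^2)^j$. Along a chord in $Q$, the $j$-th derivative of $\chi(x(\tau))$ has norm at most

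$$j!(4b^3w)^j\le j!\,4b^3w.$$

The window contains $\hat x+w(\mathcal K-\hat x)$, and hence a ball of radius $w/b$. So $\chi(Q)$ contains a ball of radius $w/b^2$. Condition (b) follows with $\kappa=2b^5$.

*Condition (c).* Every chord has speed at most $b^2$. We take $\psi=\psi_Q=0$ and $\rho=w/b^2$. Altogether, $\Gamma\le Cb^{21}d^7\lambda^4$.

*A finite family.* Let $\phi_0$ be a member of the given subset that approximates $\phi$. For $f\in\mathcal F_\phi$, extend $f\circ\phi^{-1}$ to a convex $bG$-Lipschitz function $g$ on $\mathbb R^d$. Then $g\circ\phi_0$ is within $1/T$ of $f$. The function

$$\frac{g\circ\phi_0+1/T}{1+2/T}$$

is $\phi_0$-convex, takes values in $[0,1]$, and is within $2/T$ of $f$. It is $b^2G\sqrt d$-Lipschitz in $\|\cdot\|_\infty$.

Theorem 1 applies with this Lipschitz constant and $L_{[s,r]}\le2$. Taking $M=C(\log\mathcal N+d\lambda)$ completes the proof. ∎
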